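# How Much Mean Response Time Does Tail Optimality Cost in the M/G/1?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the preemptive M/G/1 queue, the Gittins policy minimizes mean response time. With light-tailed job sizes, however, its response time tail usually decays at a rate $d$ below the optimal rate $\gamma$. We determine what it costs to close this gap. We consider work-conserving policies at fixed load, with sizes unknown, known, or predicted, under the usual regularity assumption on Gittins ranks.

Suppose job sizes have a finite exponential moment. Among policies whose mean is within $\varepsilon$ of optimal, the best constant $K$ in a bound $\mathbf P[T>t]\le Ke^{-\gamma t}$ valid for all $t$ is $\varepsilon^{1-\gamma/d+o(1)}$ as $\varepsilon\to0$. Our lower bound proves the conjecture of Scully and van Kreveld that no tiebreaking rule improves Gittins's decay rate.

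In the limit $t\to\infty$, this cost can disappear. Under Cramér's condition, a single policy has mean within $\varepsilon$ of optimal and exactly the optimal asymptotic tail constant. An analogous result holds for heavy-tailed sizes of finite variance. In contrast, for unknown convolution-equivalent sizes at loads below the Cramér threshold, the best asymptotic constant is also $\varepsilon^{1-\gamma/d+o(1)}$.

## 1 Introduction

A scheduler is usually judged by two features of its response time distribution $T$: the mean and the tail. In the M/G/1, the mean is minimized by the *Gittins* policy [7, 14], which becomes *Shortest Remaining Processing Time* (SRPT) when sizes are known. For light-tailed sizes, *First-Come, First-Served* (FCFS) has the best exponential decay rate $\gamma$ [16]. The two prescriptions conflict: Gittins lets promising jobs overtake without limit, while FCFS allows no overtaking.

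Scully and van Kreveld [15] asked whether one policy can meet both goals. With unknown sizes, they showed that Gittins does so for power-law distributions. For a class of light-tailed distributions, they found that its decay rate $d$ is below $\gamma$ unless Gittins coincides with FCFS. Their analysis breaks ties in arrival order, and they conjectured that no other rule does better. The following question thus remained open.

**Question 1.1.** For which light-tailed job sizes does some policy have both optimal mean and optimal decay rate?

They also showed that, when expected remaining sizes are bounded, perturbing Gittins avoids the *worst* decay rate at a small cost in the mean. They left the quantitative tradeoff open.

**Question 1.2.** If the mean may exceed its minimum by $\varepsilon$, how light can the tail be?

The standard for tail optimality has since risen. New policies minimize the constant in front of $e^{-\gamma t}$ as well [9, 17], but they make no attempt to minimize the mean.

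**Question 1.3.** Can a policy with nearly optimal mean have the best asymptotic tail, leading constant included?

Our contributions are as follows.

- *Light-tailed case:* Policies within $\varepsilon$ of the optimal mean can attain decay rate $\gamma$. The best prefactor valid for all $t$ is $\varepsilon^{1-\gamma/d+o(1)}$ (Theorem 4.4). This proves the conjecture and answers Question 1.1 (Corollary 4.5).
- *Light-tailed case, known nonconstant sizes:* Such policies can match the tail of FCFS from time $(1+o(1))\log(1/\varepsilon)/d$ onward, and no sooner (Theorem 4.6).
- *Light-tailed case, tail constants:* Under Cramér's condition, the answer to Question 1.3 is yes (Theorem 4.7). Without it, the answer can be no (Theorem 4.8).
- *Heavy-tailed case, finite variance:* Any attainable long-tailed asymptotic bound remains attainable with nearly optimal mean (Theorem 5.1).

## 2 Prior Work

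### 2.1 Decay Rates of Mean-Optimal Policies

Nuyens and Zwart [12] computed the decay rate of SRPT, and Scully and van Kreveld [15] computed that of Gittins with unknown sizes. Our formula for $d$ agrees with theirs. Those papers analyze specified priority rules. Our lower bound applies to history-dependent and randomized policies, and it uses only the value of their mean response time.

### 2.2 Optimal Tail Constants

Boxma and Zwart [3] asked whether the tail constant of FCFS is optimal, and Grosof et al. [8] showed that it is not. Yu and Scully [17] found the optimal policy for known sizes, called Boost. Harlev, Yu, and Scully [9] treated unknown sizes in a discrete-time Markov job model. Charlet and Van Houdt [4] studied policies that use only job type information.

These works optimize the tail alone. Theorem 4.7 obtains the optimal constant together with a nearly optimal mean, although our policy is less explicit than theirs.

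### 2.3 Techniques We Build On

Our lower bound starts from the relevant-work identities of [13, 14]. Comparing the queue with a batch problem, through exponential moments of order approaching $\gamma$, is an idea of Yu and Scully [17].

Timeouts against starvation are folklore. The trigger in Theorem 4.6 resembles slack stealing in real-time systems [11]. Scheduling by reference to a simulated policy, as in Theorem 5.1, appears in [6].

## 3 Model and the Gittins Policy

Jobs arrive in a Poisson process of rate $\lambda$. Each has a *label* $\ell$ and a *size* $X>0$, and these pairs are i.i.d. The load is $\rho=\lambda\mathbf E[X]<1$. Labels are seen on arrival, and sizes are learned on completion. A constant label models *unknown sizes*, the label $\ell=X$ models *known sizes*, and other labels model predictions. A job's *age* is the service it has received.

A *policy* is preemptive, work-conserving, and nonanticipating. It may share the server, randomize, and use everything observed in the current busy period. Earlier busy periods are independent of the current one, so using them would only amount to randomizing.

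Let $B$ be the length of a busy period, $N$ its number of jobs, and $W$ the stationary workload. None depends on the policy. The response time $T_\pi$ under policy $\pi$ satisfies
$$\mathbf E[g(T_\pi)]=(1-\rho)\,\mathbf E\Big[\sum_{i=1}^N g(T_i)\Big].\tag{3.1}$$

**Definition 3.1.** Let $\bar F_\ell(a)=\mathbf P[X>a\mid\ell]$. At ages $a$ with $\bar F_\ell(a)>0$, a job's *rank* is
$$r_\ell(a)=\inf_{b>a}\frac{\int_a^b\bar F_\ell(u)\,du}{\bar F_\ell(a)-\bar F_\ell(b)}.$$
The *Gittins* policy serves the job of least rank, with ties going to the earliest arrival.

As in [15], we assume throughout that ranks are piecewise continuous and piecewise monotonic in age, so that this policy is well defined. The *excess mean* of a policy is
$$\Delta_\pi=\mathbf E[T_\pi]-\mathbf E[T_{\rm Gtn}]\ge0.$$
If $\pi$ agrees with Gittins throughout a busy period unless an event $\mathcal S$ occurs, then (3.1) gives
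$$\Delta_\pi\le\mathbf E[NB;\mathcal S].\tag{3.2}$$

The arrival rate and the law of $(\ell,X)$ are fixed. All constants and $o(1)$ terms may depend on them.

## 4 Light-Tailed Job Sizes

### 4.1 Background on Light-Tailed Job Sizes

We call $X$ *light-tailed* if $\mathbf E[e^{sX}]<\infty$ for some $s>0$. In that case $B$ and $N$ also have finite exponential moments. Define
$$\Lambda(s)=\lambda(\mathbf E[e^{sX}]-1),\qquad \gamma=\sup\{s\ge0:\Lambda(s)\le s\},\qquad \varphi=\mathbf E[e^{\gamma X}].$$
Then $0<\gamma<\infty$. Monotone convergence gives $\Lambda(\gamma)\le\gamma$, so $\varphi<\infty$.

It is classical [2, 12] that $\mathbf P[W>x]=e^{-(\gamma+o(1))x}$ and
$$\mathbf P[W>x]\le e^{-\gamma x}\quad\text{for all real }x.\tag{4.1}$$
Thus FCFS has decay rate $\gamma$. To see that no policy does better, let $F\ge0$ be the time by which all jobs present at time $0$ have left. Then $F\ge W$, and counting the jobs that remain at time $t$ gives
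$$\mathbf P[F>t]\le\lambda\int_t^\infty\mathbf P[T_\pi>u]\,du.\tag{4.2}$$

**Definition 4.1.** The *worst rank* is $r^*=\operatorname{ess\,sup}_\ell\sup_a r_\ell(a)\in(0,\infty]$. A job's *head* $Y$ is the service it receives before it completes or first has rank $r^*$. Define
$$\Gamma(s)=\lambda(\mathbf E[e^{sY}]-1),\qquad d=\max_{0\le s\le\gamma}\big(s-\Gamma(s)\big).$$

We have $0<d\le\gamma$, with $d=\gamma$ if and only if $Y=0$ almost surely.

Our results on leading constants distinguish two classical regimes.

**Definition 4.2.**

(i) *Cramér's condition* holds if $\mathbf E[e^{\gamma'X}]<\infty$ for some $\gamma'>\gamma$. We then define the *tail constants*
$$C_\pi=\limsup_{t\to\infty}e^{\gamma t}\mathbf P[T_\pi>t],\qquad C^*=\inf_\pi C_\pi.$$

(ii) The *convolution-equivalent regime* holds if $\Lambda(\gamma)<\gamma$ and, as $t\to\infty$,
$$\frac{\mathbf P[X>t-y]}{\mathbf P[X>t]}\to e^{\gamma y}\ \text{ for all }y,\qquad \frac{\mathbf P[X+X'>t]}{\mathbf P[X>t]}\to2\varphi,$$
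where $X'$ is an independent copy of $X$.

Case (i) includes all the light-tailed distributions studied in [15]. In this case $\Lambda(\gamma)=\gamma$, and $\mathbf P[W>x]\sim C_We^{-\gamma x}$ for some $C_W>0$ [2]. In case (ii), $\mathbf P[T_{\rm FCFS}>t]$ is asymptotic to a positive constant times $\mathbf P[X>t]$ [5, 10].

### 4.2 Results for the Light-Tailed Case

Fix $\kappa$ such that $\mathbf P[B\ge\kappa L]=O(e^{-dL})$ as $L\to\infty$.

**Definition 4.3.** The policy $\mathrm{Timeout}(L)$ starts each busy period by following Gittins. Once some job has spent time $L$ in the system, or the busy period has lasted $\kappa L$, it *switches* to FCFS until the busy period ends.

**Theorem 4.4.** *Let $X$ be light-tailed.*

*(a) For every $\eta>0$ there is $t_\eta$ such that, for all policies $\pi$ and all $t\ge t_\eta$,*
$$\mathbf P[T_\pi>t]+\Delta_\pi\ge e^{-(d+\eta)t}.$$

*(b) For $L\ge1$, $\mathrm{Timeout}(L)$ has excess mean $O(L^2e^{-dL})$ and satisfies, for all $t\ge0$,*
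$$\mathbf P[T>t]\le\varphi\,e^{-\gamma t+(\gamma-d)\min\{t,L\}}.$$

*(c) For every $\theta\in[d,\gamma]$, as $\varepsilon\to0$,*
$$\inf_{\pi:\,\Delta_\pi\le\varepsilon}\ \sup_{t\ge0}\ e^{\theta t}\,\mathbf P[T_\pi>t]=\varepsilon^{1-\theta/d+o(1)}.$$

Part (a) says that a policy with excess mean $\varepsilon$ cannot decay faster than Gittins until its tail has fallen to about $\varepsilon$. Part (b) says that from there it can decay at the optimal rate.

For example, in the M/M/1 with known sizes, $\gamma/d=(1+\sqrt\rho)/(1-\sqrt\rho)$. At load $1/4$, coming within $\varepsilon$ of SRPT's mean requires a prefactor $\varepsilon^{-2+o(1)}$ on $e^{-\gamma t}$.

**Corollary 4.5.** *Let $X$ be light-tailed. Gittins has decay rate $d$, and every mean-optimal policy has $\mathbf P[T>t]\ge e^{-(d+o(1))t}$. In particular, no tiebreaking rule improves the decay rate.*

*Some policy has both optimal mean and decay rate $\gamma$ if and only if $Y=0$ almost surely. With unknown sizes, this means $\mathbf E[X-a\mid X>a]\le\mathbf E[X]$ at all ages $a$. With known sizes, it means $X$ is constant.*

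Known sizes allow a guarantee for each individual job.

**Theorem 4.6.** *Let sizes be known, light-tailed, and nonconstant. For $L\ge1$, there is a policy with excess mean $O(L^2e^{-dL})$ under which every job has $T\le\max\{L,T_{\rm FCFS}\}$.*

*Consequently, let $t_0(\varepsilon)$ be the infimum of those $t_0$ for which some policy with $\Delta_\pi\le\varepsilon$ has $\mathbf P[T_\pi>t]\le\mathbf P[T_{\rm FCFS}>t]$ for all $t\ge t_0$. Then $t_0(\varepsilon)\sim\log(1/\varepsilon)/d$ as $\varepsilon\to0$.*

We next ask whether the prefactor in Theorem 4.4(c) persists as $t\to\infty$. The two regimes give opposite answers.

**Theorem 4.7.** *Under Cramér's condition, for every $\varepsilon>0$ there is a policy $\pi_\varepsilon$ with*
$$\Delta_{\pi_\varepsilon}\le\varepsilon\qquad\text{and}\qquad C_{\pi_\varepsilon}=C^*.$$
*These policies also attain the exponent in Theorem 4.4(c) for $\theta=\gamma$. Moreover, there are a constant $b$ and a function $\delta(t)\to0$, neither depending on $\varepsilon$, such that for small $\varepsilon$,*
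$$e^{\gamma t}\,\mathbf P[T_{\pi_\varepsilon}>t]\le C^*+\delta(t)\quad\text{for all }t\ge b\log(1/\varepsilon).$$

With known sizes, for instance, one policy comes arbitrarily close to SRPT's mean and has a tail constant at least as good as Boost's.

**Theorem 4.8.** *With unknown sizes in the convolution-equivalent regime, as $\varepsilon\to0$,*
$$\inf_{\pi:\,\Delta_\pi\le\varepsilon}\ \limsup_{t\to\infty}\frac{\mathbf P[T_\pi>t]}{\mathbf P[T_{\rm FCFS}>t]}=\varepsilon^{1-\gamma/d+o(1)}.$$

One distribution can exhibit both behaviors. Take unknown sizes with $\mathbf P[X>x]=e^{-x}(1+x)^{-2}$, for which $\Lambda(1)=\lambda$ and $d<\gamma$. If $\lambda<1$, Theorem 4.8 applies, and approaching the optimal mean sends the asymptotic constant to infinity. If $1<\lambda<1/\mathbf E[X]$, Theorem 4.7 applies, and the constant can stay optimal.

## 5 Heavy-Tailed Job Sizes

### 5.1 Result for the Heavy-Tailed Case

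A positive function $g$ is *long-tailed* if $g(t-L)\sim g(t)$ for every fixed $L$. Examples include power-law, lognormal, and heavy Weibull tails.

**Theorem 5.1.** *Suppose $\mathbf E[X^2]<\infty$. For every $\varepsilon>0$ there is $L$ with the following property. For every policy $\sigma$, some policy $\pi$ with $\Delta_\pi\le\varepsilon$ completes each job at most $L$ later than $\sigma$ does.*

*In particular, if $g$ is long-tailed and $\mathbf P[T_\sigma>t]\le(1+o(1))g(t)$, then the same bound holds for $\pi$.*

### 5.2 Proof Organization

Section 6 proves the lower bound, Theorem 4.4(a). Section 7 proves the rest of Theorem 4.4, along with Corollary 4.5 and Theorem 4.6. Section 8 treats tail constants, and Section 9 proves Theorem 5.1.

## 6 Light-Tailed Job Sizes: A Good Mean Limits the Tail

We first express excess mean as a nonnegative penalty that accrues along sample paths. We then construct an arrival pattern, of probability about $e^{-dt}$, on which every policy either pays a penalty or delays some job by more than $t$.

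### 6.1 Excess Mean as a Penalty

Ranks are upper semicontinuous in age. Indeed, $\bar F_\ell$ is lower semicontinuous, so each ratio in Definition 3.1 is upper semicontinuous in $a$, and so is their infimum.

For $w>0$, the ages in $[0,X)$ with rank below $w$ therefore form disjoint, relatively open intervals. We call these the job's *segments*. A segment containing age $0$ is *fresh*. Its length is $Y_w$, with $Y_w=0$ if there is no such segment. A job is *recycled* when its service proceeds into any other segment.

**Lemma 6.1.** *We have $\mathbf P[Y_w<X]>0$ for $w<r^*$, and $Y_w\uparrow Y$ as $w\uparrow r^*$.*

*Proof.* The first claim follows from the definition of $r^*$. For the second, $Y_w$ increases to some $a\le Y$. If $a=X$, we are done. Otherwise $r_\ell(Y_w)\ge w$ for all $w<r^*$. Upper semicontinuity gives $r_\ell(a)\ge r^*$, so $Y\le a$. ∎

Let $W_w$ be the total remaining length of the segments that jobs currently occupy. Let $V_w\le W_w$ be the part in fresh segments, and let $u_w\in[0,1]$ be the rate at which jobs of rank below $w$ are served. The *$w$-penalty* accrues in two ways:

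- continuously, at rate $(1-u_w)W_w$;
- at each recycling, by $SW_w^-$, where $S$ is the new segment's length and $W_w^-$ is the value of $W_w$ just before the segment is added.

Simultaneous recyclings are added one at a time. Let $\Pi_w$ be the mean penalty per unit time in steady state. The next lemma is a form of the work decomposition in [13, 14].

**Lemma 6.2.** *Every policy satisfies $\displaystyle\Delta_\pi\ge\frac1\lambda\int_0^\infty\frac{\Pi_w}{w^2}\,dw$.*

*Proof.* We use the following identity [13, Theorem 6.3], which holds for every policy in our model:
$$\mathbf E[T_\pi]=\frac1\lambda\int_0^\infty\frac{\mathbf E[W_w]}{w^2}\,dw.\tag{6.1}$$

The process $W_w^2$ starts and ends each busy period at zero. It decreases at rate $2u_wW_w$, and it jumps by $2SW_w^-+S^2$ when a segment of length $S$ is added. Poisson arrivals see time averages, so balancing increases against decreases gives
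$$(1-\lambda\mathbf E[Y_w])\,\mathbf E[W_w]=\frac\lambda2\,\mathbf E\Big[\sum S^2\Big]+\Pi_w.$$
The sum runs over all segments of one job. It is at most $X^2$ and does not depend on the policy. Also $\mathbf E[W_w]\le\mathbf E[W]<\infty$.

Gittins serves a job of rank at least $w$ only when $W_w=0$, so it has $\Pi_w=0$. Subtract its equation from that of $\pi$, use $0<1-\lambda\mathbf E[Y_w]\le1$, and apply (6.1). ∎

**Lemma 6.3.** *Suppose the system is empty at time $0$ and all jobs arriving by time $t_1$ have size at most $x$. Suppose $V_w\ge1$ throughout $(t_0,t_1]$, and at least $x+3$ units of capacity in that interval are not spent on fresh segments. Then the $w$-penalty in $[0,t_1]$ is at least $1$.*

*Proof.* That capacity has three possible uses:

1. serving jobs of rank at least $w$;
2. serving segments recycled after $t_0$;
3. serving segments recycled by $t_0$.

Since $W_w\ge1$ on $(t_0,t_1]$, the penalty is at least the total capacity of the first two kinds. Suppose this total is below $1$. Then the segments of the third kind have remaining lengths $R_i\le x$ at time $t_0$, with sum $R>x+2$.

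When each of these segments was recycled, the earlier ones were already counted in $W_w$. Their recycling penalties therefore total at least
$$\sum_{i<j}R_iR_j\ge\frac{R(R-x)}2\ge1.\qquad∎$$

### 6.2 An Arrival Pattern That Forces a Choice

The following statement implies Theorem 4.4(a).

**Proposition 6.4.** *For every $\eta>0$ there are $x'$ and $t_\eta$ such that, for all policies $\pi$ and all $t\ge t_\eta$,*
$$\mathbf P[T_\pi>t,\ X\le x']+\Delta_\pi\ge e^{-(d+\eta)t}.$$

*Proof.* **Step 1: Parameters.** For large $x$, set
$$\Lambda_x(s)=\lambda\mathbf E[e^{sX}-1;X\le x],\qquad\Gamma_x(s)=\lambda\mathbf E[e^{sY}-1;X\le x].$$
Let $\gamma_x$ be the positive root of $\Lambda_x(s)=s$. Let $s_x$ maximize $s-\Gamma_x(s)$ on $[0,\gamma_x]$, with maximum $d_x$.

As $x\to\infty$, monotone convergence gives $\gamma_x\downarrow\gamma$. Also $\Gamma_x\to\Gamma$ uniformly on $[0,\gamma]$, and $\Gamma_x$ is nondecreasing. Hence $d_x\to d$.

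Put $\rho_1=\Lambda_x'(\gamma_x)$ and $\rho_2=\Gamma_x'(s_x)$. Convexity gives
$$\rho_1-1\ge\frac{\gamma/2-\Lambda(\gamma/2)}{\gamma_x},$$
which is bounded away from zero. Optimality of $s_x$ gives
$$\rho_2\le1,\qquad(\gamma_x-s_x)(1-\rho_2)=0.\tag{6.2}$$

For $\delta\in(0,1/4)$, define $\alpha=(1-\rho_2+4\delta)/(\rho_1-1)$. This stays bounded as $x\to\infty$. We can therefore fix $x$ and $\delta$ such that
$$I:=d_x+4\gamma_x\delta+(\alpha+1)\lambda\mathbf P[X>x]<d+\eta/2.$$

By Lemma 6.1, we can next fix $0<w_1<w_2<r^*$ with
$$\lambda\mathbf E[Y_{w_1}e^{s_xY};X\le x]>\rho_2-\delta.$$
By the same lemma, there are $x'\ge x$ and $n$ such that, with positive probability, $n$ independent jobs all have size at most $x'$ and satisfy $\sum(X-Y_{w_2})\ge x'+3$.

**Step 2: The pattern.** Let $t_1=\alpha t+1+t$. Let $\mathcal E_t$ be the event that the stationary system is empty at time $0$ and the following hold.

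- *First phase, $(0,\alpha t]$.* All arrivals have size at most $x$. Their total size is at least $(\alpha\rho_1-\delta)t$.
- *Middle phase, $(\alpha t,\alpha t+1]$.* Exactly $n$ jobs arrive. They have sizes at most $x'$ and satisfy $\sum(X-Y_{w_2})\ge x'+3$.
- *Last phase, $(\alpha t+1,t_1]$.* All arrivals have size at most $x$, and $\sum Y_{w_1}\ge(\rho_2-\delta)t$. For every $v\le t$, the heads arriving in $[t_1-v,t_1]$ total at most $v+\delta t$.

**Step 3: Its probability.** Define a measure $\mathbf Q$ by multiplying the arrival intensity by $e^{\gamma_xX}\mathbf 1(X\le x)$ in the first phase and by $e^{s_xY}\mathbf 1(X\le x)$ in the last. Under $\mathbf Q$, work arrives at rate $\rho_1$ in the first phase, and head work arrives at rate $\rho_2\le1$ in the last.

By the functional law of large numbers, the conditions on these two phases hold with $\mathbf Q$-probability tending to one. The remaining conditions are independent of them and have fixed positive probability. Furthermore, in $\mathbf Q$-probability,
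$$\frac1t\log\frac{d\mathbf Q}{d\mathbf P}\to\alpha\gamma_x(\rho_1-1)+s_x\rho_2-\Gamma_x(s_x)+(\alpha+1)\lambda\mathbf P[X>x].$$
By (6.2), the limit equals $I$. Hence, for large $t$,
$$\mathbf P[\mathcal E_t]\ge e^{-(d+\eta/2)t}.\tag{6.3}$$

**Step 4: The choice.** Suppose $\mathcal E_t$ occurs and every job of the first two phases has response time at most $t$. We show that, for large $t$, the $w$-penalty in $[0,t_1]$ is at least $1$ for every $w\in[w_1,w_2]$.

All those jobs finish by $t_1$. The service given to last-phase jobs by then is thus at most
$$t_1-(\alpha\rho_1-\delta)t=1+(\rho_2-3\delta)t.$$
Since $Y_w\ge Y_{w_1}$, we get $V_w(t_1)\ge2\delta t-1$. Let $t_0=\sup\{v\le t_1:V_w(v)<1\}$. There are two cases.

- If $t_0\le\alpha t$, the middle-phase jobs are served entirely within $(t_0,t_1]$. At least $x'+3$ of their work lies outside fresh segments.
- If $t_0>\alpha t$, the fresh work arriving in $[t_0,t_1]$ is at most $nx'+(t_1-t_0)+\delta t$. Over this interval, $V_w$ rises from at most $1$ to at least $2\delta t-1$. So at least $\delta t-nx'-2$ units of capacity are not spent on fresh segments. This exceeds $x'+3$ for large $t$.

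In both cases Lemma 6.3 applies, with size bound $x'$.

**Step 5: Conclusion.** By Step 4, stationarity, and Markov's inequality, every $w\in[w_1,w_2]$ satisfies
$$\mathbf P[\mathcal E_t]\le\lambda t_1\,\mathbf P[T_\pi>t,\ X\le x']+t_1\Pi_w.$$
Integrate against $dw/w^2$ over $[w_1,w_2]$ and apply Lemma 6.2. This gives
$$\mathbf P[T_\pi>t,\ X\le x']+\Delta_\pi\ge c\,\mathbf P[\mathcal E_t]/t$$
for a constant $c>0$. Now use (6.3). None of our choices depended on $\pi$. ∎

## 7 Light-Tailed Job Sizes: Timeouts Attain the Tradeoff

**Lemma 7.1.** *The tail bound in Theorem 4.4(b) holds. With $L=\infty$ it holds for Gittins, giving $\mathbf P[T_{\rm Gtn}>t]\le\varphi e^{-dt}$.*

*Proof.* Tag a job of size $X$ that arrives to workload $W$. Let $v=\min\{t,L\}$, and let $H$ be the sum of the heads arriving in the next $v$ time units. The variables $W$, $X$, and $H$ are independent.

While the tagged job is present, Gittins serves no later arrival beyond its head. At that point the later job has the worst rank, and it loses ties to the tagged job. After the switch, which occurs by the time the tagged job has spent $L$ in the system, later arrivals do not delay it at all. Therefore
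$$T>t\quad\Longrightarrow\quad W+X+\min\{H,v\}>t.\tag{7.1}$$

Let $s$ attain the maximum defining $d$. Since $\gamma\min\{H,v\}\le sH+(\gamma-s)v$,
$$\mathbf E\big[e^{\gamma\min\{H,v\}}\big]\le e^{(\Gamma(s)+\gamma-s)v}=e^{(\gamma-d)v}.\tag{7.2}$$
Combine (4.1), (7.1), and (7.2). ∎

**Lemma 7.2.** *Let $L\ge1$. Suppose $\pi$ departs from Gittins only in busy periods in which $B\ge\kappa L$ or Gittins would give some job response time at least $L$. Then $\Delta_\pi=O(L^2e^{-dL})$.*

*Proof.* Call this event $\mathcal S$. By (3.1), Lemma 7.1, and the choice of $\kappa$, we have $\mathbf P[\mathcal S]=O(e^{-dL})$. For any $c>0$, (3.2) gives
$$\Delta_\pi\le c^2L^2\,\mathbf P[\mathcal S]+\mathbf E\big[NB;\max\{N,B\}>cL\big].$$
For large $c$, the last term is $O(e^{-dL})$, because $N$ and $B$ have exponential moments. ∎

*Proof of Theorem 4.4.* Part (a) follows from Proposition 6.4, and part (b) from Lemmas 7.1 and 7.2.

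For the lower bound in (c), choose $t$ with $e^{-(d+\eta)t}=2\varepsilon$. If $\varepsilon$ is small and $\Delta_\pi\le\varepsilon$, part (a) gives $\mathbf P[T_\pi>t]\ge\varepsilon$. Thus
$$e^{\theta t}\mathbf P[T_\pi>t]\ge\varepsilon(2\varepsilon)^{-\theta/(d+\eta)},$$
and $\eta>0$ is arbitrary.

For the upper bound, part (b) gives excess mean at most $\varepsilon$ for some
$$L=L(\varepsilon)\sim\log(1/\varepsilon)/d.\tag{7.3}$$
It also gives $\sup_te^{\theta t}\mathbf P[T>t]\le\varphi e^{(\theta-d)L}$. ∎

*Proof of Corollary 4.5.* Apply Theorem 4.4(a) with $\Delta_\pi=0$, together with Lemma 7.1. This shows that the two goals are compatible exactly when $d=\gamma$, that is, when $Y=0$ almost surely.

The latter condition says that almost every job has the worst rank at age $0$. For unknown sizes, this is equivalent to the stated inequality by [1, Proposition 7]. For known sizes, the rank at age $0$ is $X$, so the condition says that $X$ is constant. ∎

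*Proof of Theorem 4.6.* For each job $j$ present, let $Z_j$ be its time in the system plus the remaining work of all jobs that arrived no later than $j$. This is the response time $j$ would have if the server switched to FCFS now. It is observable and continuous in time. On arrival, it equals $j$'s response time under FCFS.

Follow SRPT until some $Z_j\ge L$, then use FCFS for the rest of the busy period. Jobs arriving before the switch have response time at most $L$. All other jobs have their FCFS response times.

If $j$ triggers the switch, then under continued SRPT, some job that arrived no later than $j$ would have response time at least $L$. So Lemma 7.2 bounds the excess mean, and (7.3) gives the upper bound on $t_0(\varepsilon)$.

For the lower bound, $d<\gamma$ by Corollary 4.5. Take $\eta\in(0,\gamma-d)$ and $e^{-(d+\eta)t}=2\varepsilon$. For small $\varepsilon$, every policy with $\Delta_\pi\le\varepsilon$ has
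$$\mathbf P[T_\pi>t]\ge\varepsilon>\varphi e^{-\gamma t}\ge\mathbf P[T_{\rm FCFS}>t].$$
Hence $t_0(\varepsilon)\ge t$. Let $\eta\downarrow0$. ∎

## 8 Light-Tailed Job Sizes: The Asymptotic Tail Constant

We assume Cramér's condition in Sections 8.1–8.3. The plan is to attain $C^*$ with a policy that reorders jobs only within short windows of arrival time. We can then replace the beginning of each busy period without affecting later jobs.

Write $A(y)$ and $N(y)$ for the work and the number of jobs arriving in $(0,y]$.

### 8.1 Reduction to a Batch Problem

Consider the jobs arriving in $(0,h]$, at times $a_i$. A *batch rule* has all these jobs available from the outset and sees their arrival times and labels. It serves them without idling and learns sizes only on completion. It may randomize and share the server.

Let $D_i$ be the total service given to the batch when job $i$ completes. Define
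$$c_h=\frac1{\lambda h}\,\inf_{\text{batch rules}}\mathbf E\Big[\sum_ie^{\gamma(D_i-a_i)}\Big].$$

**Lemma 8.1.** $\limsup_{h\to\infty}C_Wc_h\le C^*$.

*Proof.* Fix a policy $\sigma$ with $C_\sigma<\infty$ and run it in steady state. Condition on all jobs arriving outside $(0,h]$. They are independent of the jobs inside, and they determine the workload $W$ at time $0$. Given them, the order in which $\sigma$ serves the inside work is a batch rule. Let $D_i$ refer to this rule, and let $F$ be as in (4.2).

By time $\max\{a_i+T_i,F\}$, the server has done all the work $W$ and at least $D_i$ inside work. So this time is at least $W+D_i$.

Let $Z=\sum_ie^{-\gamma a_i/2}$ and $\mathcal G=\{Z\le\sqrt h\}$. For $\theta\in[\gamma/2,\gamma)$, we obtain
$$e^{\theta W}\,\mathbf 1_{\mathcal G}\sum_ie^{\theta(D_i-a_i)}\le\sum_ie^{\theta T_i}+\sqrt h\,e^{\theta F}.\tag{8.1}$$

We next show that restricting to $\mathcal G$ loses little. Weighting by the mean-one martingale $e^{\gamma(A(a)-a)}$ raises the arrival rate on $(0,a]$ to $\lambda+\gamma$. The Mecke formula therefore gives
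$$\mathbf E\Big[Z\sum_ie^{\gamma(A(a_i)-a_i)}\Big]\le\lambda h\varphi\Big(1+\frac{2(\lambda+\gamma)}\gamma\Big).$$
Thus serving the batch in FCFS order costs $O(\sqrt h)$ on $\mathcal G^c$. Any rule can be changed to FCFS on $\mathcal G^c$, so every rule satisfies
$$\mathbf E\Big[\sum_ie^{\gamma(D_i-a_i)};\mathcal G\Big]\ge\lambda hc_h-O(\sqrt h).$$

Replacing $\gamma$ by $\theta$ changes the left side by at most
$$(\gamma-\theta)\,\mathbf E\big[N(h)(A(h)+h)e^{\gamma A(h)}\big].$$
For fixed $h$, this tends to zero as $\theta\uparrow\gamma$, uniformly over rules. Taking expectations in (8.1) now gives
$$\mathbf E[e^{\theta W}]\big(\lambda hc_h-O(\sqrt h)-o(1)\big)\le\lambda h\,\mathbf E[e^{\theta T_\sigma}]+\sqrt h\,\mathbf E[e^{\theta F}].$$

Multiply by $1-\theta/\gamma$ and let $\theta\uparrow\gamma$. By integrating tails, the scaled expectation for $W$ tends to $C_W$. Those for $T_\sigma$ and $F$ have upper limits at most $C_\sigma$ and $\lambda C_\sigma/\gamma$, the latter by (4.2). Hence
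$$C_Wc_h\le C_\sigma+(1+C_\sigma)\,O(h^{-1/2}).$$
Let $h\to\infty$ and take the infimum over $\sigma$. ∎

### 8.2 Attaining the Optimal Constant with Windows

Measure time from the start of the busy period. A time $y$ is a *cut* if jobs arriving by $y$ have priority over all later ones. Let $\varphi'=\mathbf E[e^{\gamma'X}]$ and $\beta=\lambda\varphi'+\Lambda(\gamma')$.

If there is a cut in $[y,2y]$, every job arriving by that cut finishes by time $X_0+A(2y)$, where $X_0$ is the size of the first job. By (3.1), the fraction of all jobs that arrive by that cut and have $T>t$ is at most
$$e^{-\gamma't}\,\mathbf E\big[(1+N(2y))e^{\gamma'(X_0+A(2y))}\big]\le\varphi'e^{2\beta y-\gamma't}.\tag{8.2}$$

For each integer $k\ge1$, fix a batch rule for length $k$ whose normalized cost $\hat c_k$ is at most $c_k+1/k$. A *window* of length $k$ is an interval of arrival times whose endpoints are cuts. Its jobs are served once all earlier jobs have left. If the window has ended by then, we use the batch rule. Otherwise we use FCFS.

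A *window policy* chooses disjoint windows independently of the arrivals. It serves jobs outside windows in FCFS order, so every time not interior to a window is a cut.

**Proposition 8.2.** *There is a window policy $\sigma^\circ$ that has $C_{\sigma^\circ}=C^*$ and a cut in every interval $[y,2y]$.*

*Proof.* **One window length.** Suppose a window of length $k$ starts with workload $x$. If $x\ge k$, its jobs have response times $x+D_i-a_i$. Otherwise their response times are at most $k+A(k)$.

Place such windows on a grid with uniformly random offset. Averaging over the offset turns a sum over grid points into $1/k$ times an integral over the busy period. A busy cycle has mean length $1/(\lambda(1-\rho))$. So by (3.1), the windows of this grid contribute at most
$$q_k(t)=\frac1{\lambda k}\Big(\mathbf E\Big[\sum_i\mathbf 1(W+D_i-a_i>t)\Big]+\mathbf E\big[N(k);k+A(k)>t\big]\Big)$$
to $\mathbf P[T>t]$, where $W$ is independent of the batch. The second term is $O(e^{-\gamma't})$. By (4.1) and dominated convergence,
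$$e^{\gamma t}q_k(t)\to C_W\hat c_k.\tag{8.3}$$

**Which arrival times matter.** By (8.2), we can fix $c>0$ such that jobs arriving by time $ct$ contribute $o(e^{-\gamma t})$, under any policy with the stated cuts. We can also fix $c'>c$ with $\mathbf E[N;B>c't]=o(e^{-\gamma t})$. Only arrivals in $[ct,c't]$ remain to be considered.

**Growing windows.** Choose integers $m_k\ge k$ with $m_{k+1}\ge m_k+2k$. By (8.3), we may take them so large that
$$e^{\gamma t}q_k(t)\le C_W\hat c_k+1/k\quad\text{whenever }2c't\ge2^{m_k}.\tag{8.4}$$

In each busy period, draw independent $U_k$ uniformly from $\{1,\dots,k\}$ and set $M_k=2^{m_k+U_k}$. Call $[M_k,M_{k+1})$ *epoch $k$*. In this epoch, take a grid of spacing $k$ with an independent uniform offset, and use those windows that lie entirely in the epoch. Since $k\le M_k$, every interval $[y,2y]$ contains a cut.

Condition on the $U_k$, and let $J=[ct/2,2c't]$. Inequality (8.4) applies to each epoch that meets $J$. As $t\to\infty$, the indices of these epochs tend to infinity, uniformly in the $U_k$. For large $t$, there are two cases.

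- If $J$ lies within epoch $k$, then $k\le ct/2$, so all arrivals in $[ct,c't]$ fall in its windows. They contribute at most $q_k(t)$. By (8.4) and Lemma 8.1, this is at most $(C^*+o(1))e^{-\gamma t}$.
- Otherwise $J$ contains exactly one boundary $M_k$. The contribution is at most $q_{k-1}(t)+q_k(t)+\mathbf P[T_{\rm FCFS}>t]=O(e^{-\gamma t})$.

For large $t$, at most one index $k$ can have $M_k\in J$. The second case thus has probability at most $(1+\log_2(4c'/c))/k$, which tends to zero. Hence $C_{\sigma^\circ}\le C^*$, and the reverse inequality holds by definition. ∎

### 8.3 Joining the Two Policies

*Proof of Theorem 4.7.* In each busy period, draw the windows of $\sigma^\circ$, and let $M$ be its first cut at or after $\kappa L$. Then $M\le2\kappa L$. Call a job *early* if it arrives by $M$. Serve early jobs as $\mathrm{Timeout}(L)$ does, which gives them priority over all later jobs. Then follow $\sigma^\circ$.

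Lemma 7.2 applies, so we can obtain excess mean at most $\varepsilon$ with $L$ as in (7.3).

The early work finishes at the same time as under $\sigma^\circ$. Each later job therefore has exactly its response time under $\sigma^\circ$. Bounding the early jobs by Lemma 7.1 and by (8.2) gives
$$e^{\gamma t}\mathbf P[T>t]\le e^{\gamma t}\mathbf P[T_{\sigma^\circ}>t]+\min\big\{\varphi e^{(\gamma-d)L},\ \varphi'e^{2\beta\kappa L-(\gamma'-\gamma)t}\big\}.$$

The first term is bounded, does not depend on $\varepsilon$, and has upper limit $C^*$. The minimum is at most $\varepsilon^{1-\gamma/d+o(1)}$ for all $t$. It is also at most $\varphi'e^{-(\gamma'-\gamma)t/2}$ once $t\ge4\beta\kappa L/(\gamma'-\gamma)$. These three facts give all the claims. ∎

### 8.4 The Convolution-Equivalent Regime

In this regime, a single enormous job can cause a long response time. The scheduler cannot recognize such a job early, so the delay it suffers early affects the asymptotic constant.

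*Proof of Theorem 4.8.* For the upper bound, use $\mathrm{Timeout}(L)$ with $L$ as in (7.3). Let $G(t)=\mathbf P[W+X>t]$ be the FCFS tail. For $t\ge L$, (7.1) gives
$$\mathbf P[T>t]\le\mathbf E\big[G(t-\min\{H,L\})\big].$$
Since $G(t-y)/G(t)\to e^{\gamma y}$, bounded convergence and (7.2) give
$$\limsup_{t\to\infty}\frac{\mathbf P[T>t]}{G(t)}\le e^{(\gamma-d)L}=\varepsilon^{1-\gamma/d+o(1)}.$$

For the lower bound, let $\Delta_\pi\le\varepsilon$ with $\varepsilon$ small, and choose $v$ with $e^{-(d+\eta)v}=2\varepsilon$. Proposition 6.4 gives $\mathbf P[T_\pi>v,\ X\le x']\ge\varepsilon$.

Let $a$ be the age a tagged job would reach after time $v$ in the system if it never completed. Because sizes are unknown, $a$ is independent of the job's size $X$. The preceding bound implies $\mathbf P[a\le x']\ge\varepsilon$.

For $t\ge v$, if $a\le x'$ and $X>t-v+x'$, then $T_\pi>t$. Therefore
$$\liminf_{t\to\infty}\frac{\mathbf P[T_\pi>t]}{\mathbf P[X>t]}\ge\varepsilon e^{\gamma(v-x')}=e^{-\gamma x'}\,\varepsilon\,(2\varepsilon)^{-\gamma/(d+\eta)}.$$
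Here $x'$ depends only on $\eta$, which is arbitrary. Since $G(t)$ is asymptotic to a constant times $\mathbf P[X>t]$, the claim follows. ∎

## 9 Heavy-Tailed Job Sizes: Replaying a Schedule

*Proof of Theorem 5.1.* Follow Gittins for the first $L$ time units of each busy period. If the busy period continues, replay $\sigma$'s schedule from the start of that busy period, skipping service that has already been given.

To make this precise, let $g_i$ be job $i$'s age at time $L$, taken to be zero if it has not arrived. Let $x_i(v)$ be its age at time $v$ under $\sigma$. When the replay reaches time $v$, job $i$ has age $\max\{g_i,x_i(v)\}$. The real time is then
$$\tau(v)=\sum_i\max\{g_i,x_i(v)\}\in[v,\ v+L].$$
The function $\tau$ is continuous and nondecreasing, with $\tau(0)=L$ and $\tau(B)=B$.

Real time is never behind replay time, and real ages are never behind replayed ages. So the replay uses only arrivals and completions that have already been observed, and it defines a valid policy. A job that $\sigma$ completes at time $v$ is completed by time $\tau(v)\le v+L$. In particular,
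$$\mathbf P[T_\pi>t]\le\mathbf P[T_\sigma>t-L].$$

Finally, $\mathbf E[X^2]<\infty$ implies that $N$ and $B$ have finite second moments. By (3.2), $\Delta_\pi\le\mathbf E[NB;B>L]$, which tends to zero as $L\to\infty$, uniformly in $\sigma$. ∎

## 10 Conclusion

### 10.1 Returning to the Motivating Questions

Question 1.1 has a restrictive answer. With light-tailed sizes, optimal mean and optimal decay rate are compatible only when jobs start at the worst rank, in which case Gittins is FCFS.

For Question 1.2, any positive allowance $\varepsilon$ in the mean permits the optimal decay rate. The cost is a prefactor $\varepsilon^{1-\gamma/d+o(1)}$, and a timeout attains it.

The answer to Question 1.3 depends on the regime. It is yes under Cramér's condition, and yes for long-tailed bounds when sizes have finite variance. It is no for unknown sizes in the convolution-equivalent regime whenever $d<\gamma$.

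### 10.2 Remaining Questions

Our results on asymptotic constants do not cover light-tailed systems outside the two regimes of Definition 4.2. We find the exact time from which the FCFS tail can be matched only for known sizes. Finally, all our estimates hold at fixed load, and we have not determined how the $o(1)$ terms behave as $\rho\to1$.
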